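# Near-optimal forecasting from sparse and noisy histories in generalized varying coefficient models

Claude

*Autonomous unpublished manuscript*

## Summary

We determine, up to a logarithmic factor, how well a longitudinal process can be forecast from its noisy and incomplete past when its dynamics are unknown and change arbitrarily over time. Each of $n$ subjects attends each of $T$ time points independently, with known probability $\pi$. We assume moment conditions, a known bound on the scale of the data and a known positive lower bound on the measurement error variance. If the process has a linear state of dimension $d$, the proposed forecasts exceed the best linear forecast in average log mean squared error by $O\{d\log^3n/(n\pi)\}$, uniformly in $T$ and without knowledge of $d$. This covers generalized varying coefficient models whose predictor and error processes have finite-dimensional states, with no smoothness, stationarity or instrument condition. The bound can vanish even when most pairs of time points are never observed on a common subject. A lower bound of order $d/(n\pi)$ holds for $d\le\min(n\pi,\pi T/4)$. For Gaussian processes with finite state dimension and Hölder exponent at most $1/2$, observed at Poisson times, pre-binning gives a one-dimensional nonparametric rate.

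*Some key words:* Kalman filter; Measurement error; Minimax rate; Missing data; Prediction; State-space model.

## 1. Introduction

Forecasting a patient's next measurement from earlier ones is a basic task in longitudinal studies. It motivated Şentürk & Müller (2008), who wished to predict one serum protein in haemodialysis patients from past levels of another. For time points $t=1,\ldots,T$, their generalized varying coefficient model is

$$y_i(t)=\beta_0(t)+\sum_{r=1}^p\beta_r(t)\,x_i(t-q-r+1)+\epsilon_i(t),\tag{1}$$

with window width $p$ and lag $q\ge1$. Only noisy versions $x'_i(t)$ and $y'_i(t)$ are recorded, and only at the visits that subject $i$ attends. They estimated the coefficients by using an earlier window as an instrument, and proved asymptotic normality for known $p$ and $q$.

Two obstacles separate this from a solution of the forecasting problem. First, under measurement error the best forecast is not confined to the window, because earlier visits also help to filter out the noise. Secondly, the estimator uses only subjects seen at $2p+1$ or more specified times. If visits are attended independently with probability $\pi$, the expected number of such subjects is at most $n\pi^{2p+1}$. Even a single covariance rests on only $n\pi^2$ subjects, and binning irregular visits onto a fine grid makes $\pi$ small.

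Methods for sparse longitudinal data usually compensate by smoothing a covariance surface (Yao, Müller & Wang, 2005; Şentürk & Müller, 2010). State-space models accommodate noise and missed visits (Jones, 1993), but their likelihoods are not concave. Verhaegen & Yu (1995) gave subspace algorithms for time-varying systems observed in repeated complete experiments. Finite-sample theory has concentrated on time-invariant dynamics (Ghai et al., 2020; Bakshi et al., 2023), including recent work with missing observations (Ruwanpathirana, Tyagi & Wang, 2026). Closest in sampling design is principal component analysis with missing entries (Cai et al., 2021; Zhang, Cai & Wu, 2022). It concerns covariances that are low rank plus diagonal, under conditions on their eigenvalues and eigenvectors, and so excludes general autoregressions.

We show that, for forecasting, the effective sample size is $n\pi$, the expected number of subjects seen at a single time point. The excess risk is of order $d/(n\pi)$, up to $\log^3n$, where $d$ is the dimension of the state. The conditions are bounds on moments, a lower bound on the noise, and independent attendance with known $\pi$. The dynamics may differ at every time point, dependence need not decay, and $T$ may be far larger than $n$. The method uses only eigendecompositions and convex semidefinite programs. We know of no earlier guarantee at this rate for time-varying state-space models with sparse visits.

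The forecasts, their risk bounds and the consequences for model (1) are in §2. Irregular visit times are treated in §3 and limitations in §4. Technical conditions and proofs are collected in the Appendix.

## 2. Forecasting under measurement errors and missed visits

Let $Z_i(t)\in\mathbb R^k$ be the noisy measurements that subject $i$ would provide at time $t$, with $k$ fixed. In model (1), $Z_i(t)=\{x_i'(t),y_i'(t)\}^{\rm T}$. The stacked vectors $Z_i\in\mathbb R^{kT}$ are independent and identically distributed, with mean $\mu$ and covariance $\Sigma$. We observe $Z_i(t)$ when $R_{it}=1$, where the $R_{it}$ are independent Bernoulli$(\pi)$ variables, independent of the $Z_i$. Units are chosen so that each coordinate has second moment at most one. Measurement error enters through the assumption $\Sigma\succeq\sigma^2I$.

For sets of times $A$ and $B$, write $\Sigma_A$ and $\Sigma_{BA}$ for the corresponding submatrices. The *order* of $\Sigma$ is

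$$\max_{t}\ \operatorname{rank}\ \Sigma_{\{t+1,\ldots,T\},\{1,\ldots,t\}}.$$

It is the dimension of the state needed to summarize the past for linear prediction (Akaike, 1975). A time-varying autoregression on $d$ lags has order at most $d$, as does a model with $d$ random effects and arbitrary loadings. Order is subadditive over uncorrelated components and is unchanged by serially uncorrelated noise.

A new subject from the same population attends a random set of times $O$, drawn by the same design. For $t\in O$, a rule forecasts $Z(t)$ from the training data and that subject's earlier visits. Let $M_t$ be its mean squared error matrix, given the training data and $O$. Let $V_t$ be the same matrix for the best affine forecast based on the true $\mu$ and $\Sigma$, that is, the Kalman forecast. The risk per expected visit is

$$\mathcal R=\frac1{\pi T}\,E\sum_{t\in O}\log\frac{\det M_t}{\det V_t}.\tag{2}$$

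For affine rules, and for all rules if $Z$ is Gaussian, $M_t\succeq V_t$. Each summand then bounds the log ratio of mean squared errors for any single coordinate, such as the response.

### 2.1 Proposed forecasts

Put $\tau=1/\pi$ and $L=\log n$. Let ${\rm bd}(\cdot)$ retain the $k\times k$ diagonal blocks of a matrix and set the other entries to zero. Let $c_0\ge1$ be the constant in Lemma 2 of the Appendix, and define

$$c_1=400c_0^2,\qquad m=\Big\lfloor \frac{n}{c_1L^2}\Big\rfloor,\qquad \lambda_\ell=c_0\Big\{L\Big(\frac\ell n\Big)^{1/2}+\frac{L^3}{n\pi}\Big\}.$$

If $n\pi<c_1L^3$, we forecast by zero. Otherwise $m\ge1$ and $\lambda_\ell\le1/10$ for $\ell\le m$, and we proceed in three steps.

*Step 1: raw estimates.* Put $\tilde Z_i(t)=\tau R_{it}Z_i(t)$, and let $\hat\mu$ be the mean of the $\tilde Z_i$. Form two disjoint groups of $N=\lfloor n/2\rfloor$ subjects. From the first group, with mean $\bar Z$ of its $\tilde Z_i$, compute

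$$S=\frac1N\sum_i\big\{(\tilde Z_i-\bar Z)(\tilde Z_i-\bar Z)^{\rm T}-(1-\pi)\,{\rm bd}(\tilde Z_i\tilde Z_i^{\rm T})\big\}.$$

Compute $S'$ in the same way from the second group. These are inverse probability weighted estimates, as in Lounici (2014).

Filling in zeros acts like extra measurement error with variance of order $\tau$. We therefore work with

$$\Gamma=\Sigma+\tau I,\qquad\tilde\Gamma=S+\tau I.$$

Cut the time axis into consecutive *segments* of $m$ points, the last possibly shorter. Steps 2 and 3 are applied to each segment.

*Step 2: pooling across time.* For positive definite $P$ and $H$, let

$${\rm clip}(P;H,\lambda)=H^{1/2}g(H^{-1/2}PH^{-1/2})H^{1/2},$$

where $g$ moves each eigenvalue to the nearest point of $[1-\lambda,1+\lambda]$. Halve the segment repeatedly, as evenly as possible, until single time points remain. Working upwards through the resulting intervals $J$, set

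$$\hat\Gamma_J={\rm clip}(P_J;\tilde\Gamma_J,\lambda_{|J|}).$$

Here $P_J=\tau I$ if $|J|=1$, and $P_J={\rm diag}(\hat\Gamma_A,\hat\Gamma_B)$ if $J$ has halves $A$ and $B$.

Recursive halving is familiar from fast Gaussian process computation (Ambikasaran et al., 2016). Clipping plays the role of singular value soft thresholding, and its analysis adapts the sharp oracle inequality argument of Koltchinskii, Lounici & Tsybakov (2011).

*Step 3: correcting the diagonal.* A diagonal block matters to the new subject with probability $\pi$, whereas an off-diagonal block matters with probability $\pi^2$. The diagonal therefore needs separate treatment. On a segment $J$, let

$$\mathcal A=\{G:G\succeq\sigma^2I,\ \text{all diagonal entries}\le1\},\qquad \mathcal K=\{G\in\mathcal A:\tfrac12\tilde\Gamma_J\preceq G+\tau I\preceq2\tilde\Gamma_J\}.$$

Let $G_0$ be the member of $\mathcal K$ with least Frobenius norm, and put $W_0=(G_0+\tau I)^{-1}$. Define $\hat\Sigma_J$ as the minimizer over $\mathcal K$ of the convex quadratic

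$$\Phi(G)=\|W_0^{1/2}(G+\tau I-\hat\Gamma_J)W_0^{1/2}\|_{\rm F}^2+\pi\,\|{\rm bd}\{\tau^2W_0(G-S'_J)W_0\}\|_{\rm F}^2.$$

If $\tilde\Gamma_J$ is not positive definite or $\mathcal K$ is empty, put $\hat\Sigma_J=I$.

Finally, let $\hat\Sigma$ be block diagonal with blocks $\hat\Sigma_J$. The proposed forecast is the best affine forecast computed as if $\hat\mu$ and $\hat\Sigma$ were the true mean and covariance.

### 2.2 Finite-sample properties and optimality

For positive definite matrices, let

$$D(P,Q)={\rm tr}(Q^{-1}P-I)-\log\det(Q^{-1}P),$$

which is twice the Kullback–Leibler divergence between the centred Gaussian laws. Departure from order $d$ is measured by

$$e_d=\inf\{D(\Gamma,Q):Q\text{ positive definite and of order at most }d\}.$$

**Theorem 1.** *Under conditions (C1)–(C3) in the Appendix, for all $n\ge3$, $T\ge1$ and $0<\pi\le1$, the proposed forecasts satisfy*

$$\mathcal R\le C\min_{d\ge1}\Big(\frac{d\log^3n}{n\pi}+\frac{e_d\log n}{\pi T}\Big),$$

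*where $C$ depends only on $k$, $\sigma$ and the moment constant $K$ in (C2). In particular, $\mathcal R\le Cd\log^3n/(n\pi)$ whenever $\Sigma$ has order at most $d$, where $d\ge1$.*

For example, take $\pi=n^{-3/4}$ and fixed $d$. The probability that any training subject attends both of two given times is at most $n\pi^2\to0$, yet $\mathcal R\to0$ uniformly in $T$.

The state-space structure need not be exact. If $\Sigma_0$ is any covariance of order at most $d$, then $e_d\le\pi^2\|\Sigma-\Sigma_0\|_{\rm F}^2$ by (A1) below.

The next result shows that only the logarithmic factor can be improved.

**Theorem 2.** *Assume (C3), $\sigma^2\le1/2$ and $1\le d\le\min(n\pi,\pi T/4)$. For every forecasting rule, linear or not, there is a Gaussian law of order at most $d$ satisfying (C1) for which*

$$\mathcal R\ge\frac{d}{410\,n\pi}.$$

The two restrictions on $d$ compare the state dimension with the expected number of subjects per time point and of visits per subject.

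### 2.3 Window widths and lags

In model (1), suppose that $x$, $\epsilon$ and the measurement errors are mutually uncorrelated, and that the measurement errors are uncorrelated over time. Let the covariances of $x$ and $\epsilon$ have orders $d_x$ and $d_\epsilon$.

**Corollary 1.** *If (C1)–(C3) hold for $Z=(x',y')$, then, whatever the coefficient functions,*

$$\mathcal R\le C\,\frac{(d_x+d_\epsilon+p+q)\log^3n}{n\pi}.$$

The procedure uses none of $p$, $q$, $d_x$ or $d_\epsilon$. Nor does it need the nonsingular instrument matrix assumed by Şentürk & Müller (2008). That condition fails for a first-order autoregressive predictor when $p\ge2$, because the covariance between disjoint windows then has rank at most one.

Forecasts confined to a window of fixed width cannot have this property. Take $Z(t)=(\eta+e_t)/\surd2$, with $\eta$ and the $e_t$ independent standard normal variables. A forecast based on $j$ visits has mean squared error at least $\{1+1/(j+1)\}/2$, with equality for the best one. By Jensen's inequality, any rule that uses only the last $p$ time points has

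$$\mathcal R\ge\log\Big(1+\frac1{1+p\pi}\Big)-\frac{\log(1+\pi T)}{\pi T}.$$

For fixed $p$ and large $\pi T$ this is bounded away from zero, however large $n$ is, although the order is one.

## 3. Application to irregular visit times

Şentürk & Müller (2008) suggested pre-binning to handle irregular designs. Theorem 1 permits very fine bins, and so gives a guarantee for this device.

Let $X(u)$, $0\le u\le1$, be a $k$-variate Gaussian process whose covariance on every finite set of times has order at most $d$. Assume that

$$E\|X(u)-X(v)\|^2\le c_X|u-v|^{2\alpha},\qquad0<\alpha\le1/2.$$

The case $\alpha=1/2$ includes Ornstein–Uhlenbeck processes with bounded time-varying coefficients. Each subject is seen at the points of an independent Poisson process with known, fixed intensity $\nu$. The measurement errors are independent $N(0,\Psi)$ variables with $\Psi\succeq\sigma^2I$, and each observed coordinate has second moment at most one.

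Use $T=\lceil(n/L^3)^{1/(2\alpha+1)}\rceil$ equal bins. Apply §2.1 to each subject's first visit in each bin, and forecast any further visit in the same bin by zero. Define the risk as in (2), summing over all visits and replacing $\pi T$ by $\nu$. Both mean squared error matrices are now conditional on the exact visit times, and the benchmark uses those times and all earlier visits.

**Corollary 2.** *Under the assumptions of this section,*

$$\mathcal R\le C\,(\log^3n/n)^{2\alpha/(2\alpha+1)},$$

*where $C$ depends only on $k$, $\sigma$, $d$, $c_X$ and $\nu$.*

Apart from the logarithm, this is the classical rate for estimating a single curve with Hölder exponent $\alpha$ (Tsybakov, 2009), although the optimal forecast depends on a bivariate covariance surface.

## 4. Discussion

Forecasting from a noisy history requires neither complete windows nor repeated joint observation of each pair of times. Under our conditions, a number of subjects per time point that is large compared with $d\log^3n$ suffices. The reason is that $\Gamma=\Sigma+I/\pi$ is both the scale on which sparse data determine the covariance, by Lemma 2, and the scale on which a sparsely observed subject needs it, apart from the diagonal, by Lemma 5.

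The results have several limits. A factor $\log^3n$ separates the upper and lower bounds, and the constant deteriorates as $\sigma\to0$. The guarantee is an average over visits and does not cover a specified time point. It concerns forecasts and does not estimate the coefficients in (1), which need not be identified. Informative or dependent attendance is not covered. The tuning constants are conservative, and we have made no numerical study.

## Appendix

*Technical conditions.* The constants $\sigma\in(0,1]$, $K$ and $\pi$ are known.

(C1) Each coordinate of $Z$ has second moment at most one, and $\Sigma\succeq\sigma^2I$.

(C2) For all $a$, $E\{a^{\rm T}(Z-\mu)\}^4\le K(a^{\rm T}\Sigma a)^2$. Each coordinate $z$ satisfies $E\exp(z^2/K)\le2$.

(C3) The trajectories, including that of the new subject, are independent and identically distributed. All attendance indicators are independent Bernoulli$(\pi)$ variables, independent of the trajectories.

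Gaussian laws satisfying (C1) satisfy (C2) with $K=4$.

*Preliminaries.* We write $\lesssim$ for inequality up to a constant depending only on $k$, $K$ and $\sigma$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\|a\|_\Gamma^2=a^{\rm T}\Gamma a$.

For positive definite $P$ and $Q$, with $\Delta=P-Q$, simultaneous diagonalization gives

$$\begin{aligned}D(P,Q)&\le D(P,Q)+D(Q,P)=\|P^{-1/2}\Delta Q^{-1/2}\|_{\rm F}^2\\&\le\|P^{-1/2}\Delta P^{-1/2}\|_{\rm F}^2+\|Q^{-1/2}\Delta Q^{-1/2}\|_{\rm F}^2.\end{aligned}\tag{A1}$$

Put $\phi(\rho)=-\log(1-\rho^2)$. If $G$ is positive definite on $A\cup B$, with canonical correlations $\rho_1\ge\rho_2\ge\cdots$ between $A$ and $B$, then

$$D\{G,{\rm diag}(P_A,P_B)\}=D(G_A,P_A)+D(G_B,P_B)+\sum_j\phi(\rho_j).\tag{A2}$$

For one subject, put $Y=Z-\mu$ and $\xi(t)=(\tau R_t-1)Z(t)$. Since $(\tau R_t-1)^2-(1-\pi)\tau^2R_t=1-\tau R_t$,

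$$\begin{aligned}\Omega&:=(\tilde Z-\mu)(\tilde Z-\mu)^{\rm T}-(1-\pi){\rm bd}(\tilde Z\tilde Z^{\rm T})\\&=YY^{\rm T}+Y\xi^{\rm T}+\xi Y^{\rm T}+\{\xi\xi^{\rm T}-{\rm bd}(\xi\xi^{\rm T})\}-{\rm bd}(\xi Z^{\rm T}).\end{aligned}\tag{A3}$$

Given $Z$, the $\xi(t)$ are independent and centred, so $E\Omega=\Sigma$. Also $S=N^{-1}\sum_i\Omega_i-\delta\delta^{\rm T}$, where $\delta=\bar Z-\mu$. In Lemmas 1 and 2 we assume $n\pi\ge L^3$.

**Lemma 1.** *(a) For all vectors $a$ and $b$, $E(a^{\rm T}\Omega b)^2\lesssim\|a\|_\Gamma^2\|b\|_\Gamma^2$.*

*(b) Let $w=u-b$ and $w'=u'-b'$ be fixed, where $u$ and $u'$ are coordinate vectors belonging to the same time point and $\|b\|_\Gamma,\|b'\|_\Gamma\le2$. Then $E\{w^{\rm T}(S-\Sigma)w'\}^2\lesssim\tau/n$.*

*Proof.* Condition on $Z$, use $E(\tau R_t-1)^2\le\tau$, and then apply (C2) and the Cauchy–Schwarz inequality. The five terms of (A3) contribute second moments bounded by constant multiples of

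$$\|a\|_\Sigma^2\|b\|_\Sigma^2,\quad\tau\|a\|_\Sigma^2\|b\|^2,\quad\tau\|a\|^2\|b\|_\Sigma^2,\quad\tau^2\|a\|^2\|b\|^2,\quad\tau\|a\|^2\|b\|^2.$$

For the fourth term, summands indexed by different unordered pairs of times are conditionally uncorrelated. This proves (a).

The fourth term does not contribute to $u^{\rm T}\Omega u'$, so $E(u^{\rm T}\Omega u')^2\lesssim\tau$. As $\|u\|_\Gamma^2,\|u'\|_\Gamma^2\le2\tau$, part (a) bounds the other terms in the expansion of $w^{\rm T}\Omega w'$. Hence $E(w^{\rm T}\Omega w')^2\lesssim\tau$.

Finally, $\|w\|\le3$ and $\|w\|_\Sigma\le3$. The second and fourth moments of $w^{\rm T}(Y+\xi)$ are therefore $O(\tau)$ and $O(\tau^3)$. Thus $E(w^{\rm T}\delta)^4\lesssim\tau^2/n^2+\tau^3/n^3\lesssim\tau/n$, and likewise for $w'$. This proves (b). ∎

**Lemma 2.** *There is a constant $c_0=c_0(k,K)\ge1$ such that, for any interval $J$ of length $\ell\le n/L^2$, with probability at least $1-n^{-3}$,*

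$$\|\Gamma_J^{-1/2}(\tilde\Gamma_J-\Gamma_J)\Gamma_J^{-1/2}\|\le\lambda_\ell/2.$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If the $H_i$ are independent, centred, symmetric $s\times s$ matrices with $\|H_i\|\le b$ and $\|\sum EH_i^2\|\le v$, then

$${\rm pr}\Big(\Big\|\sum H_i\Big\|\ge x\Big)\le2s\exp\{-x^2/(2v+2bx/3)\}.$$

Put $H=\Gamma_J^{-1/2}\Omega_J\Gamma_J^{-1/2}$. Summing Lemma 1(a) over an orthonormal basis gives $\|EH^2\|\lesssim\ell$.

By (C2) and a binomial Chernoff bound, for a suitable $C$ the following event has probability at least $1-n^{-10}$: every squared coordinate of $Z_J$ is at most $CL$, and the subject attends at most $2\pi\ell+CL$ times in $J$. On this event,

$$\|H\|\le\pi(3\|\tilde Z_J\|^2+2\|\mu_J\|^2)\lesssim L(\ell+\tau L).$$

Setting $H$ to zero off this event changes its mean by $O(n^{-5})$ in operator norm, by Lemma 1(a). Apply Bernstein's inequality to the truncated, centred matrices. With probability at least $1-n^{-3}/2$, the average of the original matrices differs from its mean by at most a constant multiple of

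$$(\ell L/n)^{1/2}+\ell L^2/n+L^3/(n\pi).$$

The same truncation and the scalar inequality show that, with probability at least $1-n^{-3}/2$, every squared coordinate of $\delta_J$ is $O(\tau L/n)$. Then $\delta_J^{\rm T}\Gamma_J^{-1}\delta_J\le\pi\|\delta_J\|^2\lesssim\ell L/n$. Since $\ell L^2/n\le L(\ell/n)^{1/2}$, the lemma follows. ∎

The leading constant in the next lemma equals one, so errors add rather than multiply in the recursion of Step 2.

**Lemma 3.** *Let $G,H,P,Q$ be positive definite, with $(1-\lambda)H\preceq G\preceq(1+\lambda)H$, $\lambda\le1/10$ and ${\rm rank}(Q^{-1}-P^{-1})\le r$. Then $P^+={\rm clip}(P;H,\lambda)$ satisfies*

$$D(G,P^+)\le D(G,Q)+25r\lambda^2.$$

*Proof.* After a congruence, $H=I$. Put

$$\Delta=Q^{-1}-P^{-1},\qquad\Delta^+=(P^+)^{-1}-P^{-1},\qquad U=\Delta^+-\Delta.$$

Direct expansion gives

$$D(G,P^+)-D(G,Q)={\rm tr}\{U(G-P^+)\}-D(P^+,Q).$$

By the definition of clipping, $\|P^+-I\|\le\lambda$ and ${\rm tr}\{\Delta^+(P^+-I)\}=\lambda\|\Delta^+\|_*$. As $\|G-I\|\le\lambda$,

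$${\rm tr}\{U(G-P^+)\}\le\lambda(\|U\|_*+\|\Delta\|_*-\|\Delta+U\|_*).$$

Let $\Pi$ project onto the range of $\Delta$, and put $U_2=(I-\Pi)U(I-\Pi)$ and $U_1=U-U_2$. Since $\|\Delta+U_2\|_*=\|\Delta\|_*+\|U_2\|_*$, the right side is at most $2\lambda\|U_1\|_*$. Moreover $U_1=\Pi U+(I-\Pi)U\Pi$, so $\|U_1\|_*$ is at most twice the sum of the $r$ largest singular values of $U$.

Let $h_j>-1$ be the eigenvalues of $-(P^+)^{1/2}U(P^+)^{1/2}$, in decreasing order of modulus. The $j$th singular value of $U$ is at most $|h_j|/(1-\lambda)$, and $D(P^+,Q)=\sum_j\{h_j-\log(1+h_j)\}$. Therefore

$$D(G,P^+)-D(G,Q)\le\sum_{j\le r}\{5\lambda|h_j|-h_j+\log(1+h_j)\}.$$

For $0\le a\le1/2$, the supremum over $h>-1$ of $a|h|-h+\log(1+h)$ is $-a-\log(1-a)\le a^2$. Take $a=5\lambda$. ∎

Fix $d\ge1$. For an interval $J$, let $e(J)$ be the infimum defining $e_d$, with $\Gamma_J$ in place of $\Gamma$. For adjacent intervals $A<B$, put $\psi(A,B)=\sum_{j>d}\phi(\rho_j)$, where the $\rho_j$ are their canonical correlations under $\Gamma$.

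**Lemma 4.** *We have $e(A\cup B)\ge e(A)+e(B)+\psi(A,B)$.*

*Proof.* Let $Q$ be positive definite on $A\cup B$, with order at most $d$. Put $H=Q_{BA}Q_A^{-1}$ and $Q^*=Q_B-HQ_AH^{\rm T}$. Let $\zeta\sim N(0,\Gamma_{A\cup B})$ and $v=H\zeta_A$. Writing $\mathcal I$ for mutual information, the chain rule gives

$$D(\Gamma_{A\cup B},Q)=D(\Gamma_A,Q_A)+2\mathcal I(\zeta_B;\zeta_A\mid v)+2E\,{\rm KL}\{{\rm law}(\zeta_B\mid v),N(v,Q^*)\}.$$

The first term is at least $e(A)$. Since $H$ has rank at most $d$, interlacing of canonical correlations gives $2\mathcal I(\zeta_B;v)\le\sum_{j\le d}\phi(\rho_j)$. The second term is therefore at least $\psi(A,B)$.

By joint convexity of the divergence, the third term is at least $D(\Gamma_B,Q')$, where $Q'=Q^*+H\Gamma_AH^{\rm T}=Q_B+H(\Gamma_A-Q_A)H^{\rm T}$. Split $B$ into intervals $B_1<B_2$. The columns of $Q'_{B_2B_1}$ lie in the column space of $Q_{B_2,A\cup B_1}$, whose dimension is at most $d$. Thus $Q'$ has order at most $d$, and the third term is at least $e(B)$. ∎

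The last lemma transfers accuracy on the scale of $\Gamma$ to a randomly observed subvector. On any interval, define $\mathcal A$ as in Step 3 and let $O$ denote the attended times in that interval. For $G\in\mathcal A$ and symmetric $\Delta$, put $W_G=(G+\tau I)^{-1}$ and

$$\mathcal N_G(\Delta)=\|W_G^{1/2}\Delta W_G^{1/2}\|_{\rm F}^2+\pi\|{\rm bd}(\tau^2W_G\Delta W_G)\|_{\rm F}^2.$$

**Lemma 5.** *(a) For fixed $G\in\mathcal A$ and $\Delta$, $E\|G_O^{-1/2}\Delta_OG_O^{-1/2}\|_{\rm F}^2\lesssim\mathcal N_G(\Delta)$.*

*(b) If $G,P\in\mathcal A$ and $W_P/4\preceq W_G\preceq4W_P$, then $\mathcal N_G(\Delta)\lesssim\mathcal N_P(\Delta)$.*

*Proof.* (a) Write $W=W_G$ and $\tilde\Delta=W^{1/2}\Delta W^{1/2}$. Let $\Pi$ select the coordinates belonging to $O$, and put $F=G_O^{-1/2}\Pi$. Then

$$\|FGW^{1/2}\|\le1,\qquad\|W\|\le\pi,\qquad\|G_O^{-1}\|\le\sigma^{-2}.$$

Since $GW+\tau W=I$,

$$\Delta=GW\Delta WG+\tau GW\Delta W+\tau W\Delta WG+H,\qquad H=\tau^2W\Delta W.$$

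Multiply by $F$ on the left and $F^{\rm T}$ on the right. The first term has squared Frobenius norm at most $\|\tilde\Delta\|_{\rm F}^2$. For each of the next two, the expected squared norm is at most

$$\sigma^{-2}\tau^2E\|\tilde\Delta W^{1/2}\Pi^{\rm T}\|_{\rm F}^2=\sigma^{-2}\tau\|\tilde\Delta W^{1/2}\|_{\rm F}^2\le\sigma^{-2}\|\tilde\Delta\|_{\rm F}^2.$$

For the last, it is at most $\sigma^{-4}\{\pi^2\|H\|_{\rm F}^2+\pi\|{\rm bd}(H)\|_{\rm F}^2\}\le\sigma^{-4}\mathcal N_G(\Delta)$.

(b) The first terms of $\mathcal N_G$ and $\mathcal N_P$ differ by a factor of at most 16. For the second terms, put $U=\tau(W_G-W_P)=W_PP-W_GG$, so that

$$\tau^2W_G\Delta W_G-\tau^2W_P\Delta W_P=\tau U\Delta W_G+\tau W_P\Delta U.$$

For a coordinate vector $u$,

$$\|W_P^{-1/2}W_PPu\|^2=u^{\rm T}PW_PPu\le u^{\rm T}Pu\le1,\tag{A4}$$

and the same holds with $G$ in place of $P$. Hence $\|W_P^{-1/2}Uu\|\le3$, and

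$$|u^{\rm T}\tau U\Delta W_Gu'|\le3\tau\|W_P^{1/2}\Delta W_Gu'\|.$$

Summing squares over coordinate vectors $u,u'$ belonging to a common time point gives

$$\pi\|{\rm bd}(\tau U\Delta W_G)\|_{\rm F}^2\le9k\tau\|W_P^{1/2}\Delta W_G\|_{\rm F}^2\le36k\|W_P^{1/2}\Delta W_P^{1/2}\|_{\rm F}^2.$$

The term $\tau W_P\Delta U$ is bounded in the same way. ∎

*Proof of Theorem 1.* If $n\pi<c_1L^3$, the zero forecast has $\det M_t\le1$, while $V_t\succeq\sigma^2I$. Thus $\mathcal R\le k\log\sigma^{-2}\lesssim L^3/(n\pi)$. Assume from now on that $n\pi\ge c_1L^3$, and fix $d\ge1$.

We first reduce the risk to a covariance loss. Let $\hat V_t$ be the forecast variance implied by $\hat\Sigma$. Block Cholesky factorization gives

$$D(\Sigma_O,\hat\Sigma_O)+(\hat\mu-\mu)_O^{\rm T}\hat\Sigma_O^{-1}(\hat\mu-\mu)_O=\sum_{t\in O}\Big\{D(M_t,\hat V_t)+\log\frac{\det M_t}{\det V_t}\Big\}.$$

The quadratic form has expectation at most $\sigma^{-2}\pi E\|\hat\mu-\mu\|^2\le\sigma^{-2}kT/n$. It therefore suffices to prove

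$$ED(\Sigma_O,\hat\Sigma_O)\lesssim Le_d+dTL^3/n.\tag{A5}$$

Fix a segment $J_0$. Let $\mathcal E$ be the event that the bound in Lemma 2 holds for all of its at most $2m$ intervals. It depends only on the first group of subjects, and ${\rm pr}(\mathcal E^c)\le2n^{-2}$. On $\mathcal E$, each of these intervals satisfies

$$(1-\lambda_{|J|})\tilde\Gamma_J\preceq\Gamma_J\preceq(1+\lambda_{|J|})\tilde\Gamma_J,$$

and $\Sigma_{J_0}\in\mathcal K$.

Next we bound the error of Step 2 on $\mathcal E$. Let $J$ have halves $A$ and $B$, and write $P=P_J$ and $D_J=D(\Gamma_J,\hat\Gamma_J)$. Let the columns of $U$ be the first $d$ pairs of canonical vectors between $A$ and $B$ under $\Gamma$, padded with zeros, or all the pairs if there are fewer. Define $Q$ by

$$Q^{-1}=P^{-1}+U\{(U^{\rm T}\Gamma_JU)^{-1}-(U^{\rm T}PU)^{-1}\}U^{\rm T}.$$

The law $N(0,Q)$ gives the canonical variables their distribution under $\Gamma_J$, and keeps the conditional distribution of the remaining variables under $P$. Thus $Q$ is positive definite and

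$$D(\Gamma_J,Q)=D(\Gamma_J,P)-D(U^{\rm T}\Gamma_JU,U^{\rm T}PU)\le D_A+D_B+\psi(A,B),$$

where we applied (A2) to both terms.

Alternatively, take $Q=P$. By (A1) and (A2), $D(\Gamma_J,P)\le D_A+D_B+k^2\pi^2|J|^2$. Applying Lemma 3 with each choice gives

$$D_J\le D_A+D_B+\psi(A,B)+C\min(d\lambda_{|J|}^2,\pi^2|J|^2).$$

For a single time point, the choices $Q=\Gamma_J$ and $Q=\tau I$ bound $D_J$ by the last term alone.

The lengths $\ell$ of the intervals containing a given time point decrease by a factor of at least $3/2$ at each halving, and there are $O(L)$ of them. The last terms therefore contribute, per time point, at most a constant multiple of

$$\sum_\ell\Big\{\frac{dL^2}n+\min\Big(\frac{dL^6}{n^2\pi^2\ell},\ \pi^2\ell\Big)\Big\}\lesssim\frac{dL^3}n.$$

Here the minima are bounded by two geometric series with largest term at most $d^{1/2}L^3/n$. By Lemma 4 the terms $\psi$ sum to at most $e(J_0)$. Hence, on $\mathcal E$,

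$$D_{J_0}\le e(J_0)+Cd|J_0|L^3/n.\tag{A6}$$

We turn to Step 3. On $\mathcal E$, the triangle inequality and the definition of $\hat\Sigma_{J_0}$ give

$$\mathcal N_{G_0}(\hat\Sigma_{J_0}-\Sigma_{J_0})\le4\Phi(\Sigma_{J_0}).$$

The matrices $\Gamma_{J_0}$, $\hat\Gamma_{J_0}$ and $W_0^{-1}$ all lie between $\tilde\Gamma_{J_0}/2$ and $2\tilde\Gamma_{J_0}$. Since $(x-1)^2\lesssim x-1-\log x$ on $[1/4,4]$, the first term of $\Phi(\Sigma_{J_0})$ is $O(D_{J_0})$.

For a coordinate vector $u$, we have $\tau W_0u=u-b$ with $b=W_0G_0u$, and $\|b\|_\Gamma\le2$ by (A4). Apply Lemma 1(b) to $S'$, conditionally on the first group. The second term of $\Phi(\Sigma_{J_0})$ then has conditional expectation $O(\pi|J_0|\tau/n)=O(|J_0|/n)$.

Now use (A1), followed by Lemma 5 with $P=G_0$ and with $G$ equal to each of $\Sigma_{J_0}$ and $\hat\Sigma_{J_0}$. Off $\mathcal E$ the divergence is $O(|J_0|)$, because both matrices belong to $\mathcal A$. Together with (A6), this gives

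$$ED(\Sigma_{O\cap J_0},\hat\Sigma_{O\cap J_0})\lesssim e(J_0)+d|J_0|L^3/n.\tag{A7}$$

It remains to join the segments $J_1,\ldots,J_h$. As in Sharan et al. (2018), the cost of forgetting the remote past is controlled by mutual information. Put $A_s=J_1\cup\cdots\cup J_{s-1}$. Let $r_{sj}$ be the canonical correlations between $O\cap A_s$ and $O\cap J_s$ under $\Sigma$. By (A2),

$$D(\Sigma_O,\hat\Sigma_O)=\sum_sD(\Sigma_{O\cap J_s},\hat\Sigma_{O\cap J_s})+\sum_{s\ge2}\sum_j\phi(r_{sj}).\tag{A8}$$

Schur complements of principal submatrices of $\Sigma$ are at least $\sigma^2I$, and $\|\Sigma_{J_s}\|\le km$. Hence $1-r_{sj}^2\ge\sigma^2/(km)$, which implies $\phi(r_{sj})\lesssim Lr_{sj}^2$.

Truncating the canonical decomposition under $\Gamma$ writes $\Sigma_{J_sA_s}=\Gamma_{J_sA_s}$ as a matrix of rank at most $d$ plus a remainder $H$, with

$$\|\Gamma_{J_s}^{-1/2}H\Gamma_{A_s}^{-1/2}\|_{\rm F}^2\le\psi(A_s,J_s).$$

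Apply Lemma 5(a) with $G={\rm diag}(\Sigma_{A_s},\Sigma_{J_s})$, and with $\Delta$ having off-diagonal blocks $H$ and $H^{\rm T}$ and zero diagonal blocks. In this case ${\rm bd}(W_G\Delta W_G)=0$. Since $r_{sj}\le1$, the Eckart–Young theorem gives

$$E\sum_jr_{sj}^2\le d+C\psi(A_s,J_s).$$

Finally, $h-1\le T/m\lesssim TL^2/n$, and Lemma 4 gives

$$\sum_se(J_s)+\sum_{s\ge2}\psi(A_s,J_s)\le e_d.$$

Substituting these bounds and (A7) into (A8) proves (A5). ∎

*Proof of Theorem 2.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Divide the first $d\lceil\tau\rceil\le T/2$ time points into $d$ groups of size $\lceil\tau\rceil$. Let $\eta_1,\ldots,\eta_d$ and the $e_t$ be independent standard normal variables. Define the first coordinate of $Z(t)$ by

$$z(t)=\begin{cases}(\eta_j+e_t)/\surd2,&t\text{ in group }j,\\ \sum_j\theta_{tj}\eta_j+e_t/\surd2,&t>d\lceil\tau\rceil,\end{cases}$$

where $\theta_{tj}=\pm a$ and $a^2=1/(8n\pi)$. The other coordinates are independent standard normal variables. Each of these laws satisfies (C1) and has order at most $d$. Give the signs independent uniform priors.

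Fix the training data, $O$, and a time $t\in O$ after the groups. For each group $j$ that meets $O$, let $u_j$ be the new subject's first observed value of $z$ in that group. The $u_j$ are orthonormal, and $E\{z(t)u_j\}=\theta_{tj}/\surd2$.

Let $f$ be the forecast of $z(t)$, which we may assume to be square integrable. By Bessel's inequality, its excess mean squared error is at least

$$\sum_j\{E(fu_j)-\theta_{tj}/\surd2\}^2\ge a^2N_t/2,$$

where $N_t$ counts the observed groups for which $E(fu_j)$ does not have the sign of $\theta_{tj}$. The optimal mean squared error is at most one, and $a^2N_t/2\le1$. The summand in (2) is therefore at least $a^2N_t/4$.

The quantity $E(fu_j)$ is a function of the training data, $O$ and the parameters at times before $t$. Given $O$ and all other signs, its sign is thus a test of $\theta_{tj}$ based on the training data.

Reversing $\theta_{tj}$ changes the law of those data by Kullback–Leibler divergence at most $4n\pi a^2=1/2$, even if every subject's $\eta$ is revealed. By Pinsker's inequality, the test errs with prior-averaged probability at least $1/4$. Each group meets $O$ with probability at least $1-e^{-1}$, independently of whether $t\in O$. The prior average of the risk is at least

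$$\frac1{\pi T}\cdot\frac{\pi T}2\cdot\frac{a^2}4\cdot\frac{d(1-e^{-1})}4\ge\frac d{410\,n\pi}.\qquad∎$$

*Proof of Corollary 1.* Measurements up to time $t$ involve $x$ only up to time $t$. Measurements after $t$ involve $x$ after $t$ and at most $p+q-1$ of its values up to $t$. Their cross-covariance therefore has rank at most $d_x+(p+q-1)+d_\epsilon$. Apply Theorem 1. ∎

*Proof of Corollary 2.* Bins are occupied independently with probability $\pi=1-e^{-\nu/T}$. Let $U_t$ be the first visit time in bin $t$. For an empty bin, draw $U_t$ independently from its distribution given occupancy. The $U_t$ are then independent of each other and of the occupancy indicators.

Put $Z(t)=X(U_t)+e_t$, where $e_t$ is the measurement error, and let

$$\bar X(t)=E\{X(U_t)\mid X\},\qquad\Xi(t)=X(U_t)-\bar X(t).$$

Given $X$, the $\Xi(t)$ are independent and centred. Also $E\|\Xi(t)\|^2\le c_XT^{-2\alpha}$. Hence $\Sigma={\rm cov}(Z)$ is the sum of $\bar\Sigma={\rm cov}(\bar X+e)$ and the block diagonal matrix ${\rm cov}(\Xi)$. Averaging within bins does not increase the order, so $\Sigma$ has order at most $d$.

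Condition (C1) and the exponential bound in (C2) follow by conditioning on $U$. The vector $\bar X+e$ is Gaussian, and conditional independence gives $E(a^{\rm T}\Xi)^4\lesssim\|a\|^4\le\sigma^{-4}(a^{\rm T}\Sigma a)^2$. Thus (C2) holds with $K$ depending only on $k$ and $\sigma$. By Theorem 1, the expected total loss in the binned problem is $O(dTL^3/n)$.

We compare this with the loss for exact times. Let $\Sigma_O(U)={\rm cov}(Z_O\mid U)$ for fixed $O$. The benchmark's log determinants sum to the log determinant of the covariance of all observations. That is at least $\log\det\Sigma_O(U)$ plus $k\log\sigma^2$ for each visit that is not the first in its bin. The expected number of such visits is at most $\nu^2/(2T)$, and the zero forecast has $\det M\le1$ at each of them. By concavity of $\log\det$, the expected total loss exceeds that of the binned problem by at most

$$E\{\log\det\Sigma_O-\log\det\Sigma_O(U)\}+\frac{k\nu^2\log\sigma^{-2}}{2T}.\tag{A9}$$

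For fixed $O$, concavity also gives

$$\log\det\Sigma_O-\log\det\bar\Sigma_O\le\sigma^{-2}|O|c_XT^{-2\alpha}.$$

Let $G_s={\rm cov}\{(\bar X+s\Xi+e)_O\mid U\}$ and $g(s)=\log\det G_s$. Then $G_0=\bar\Sigma_O$, $G_1=\Sigma_O(U)$, and $g'(0)$ has mean zero over $U$.

We have $G_s''\succeq0$ and $G_s'=H+H^{\rm T}$, where $H$ is the conditional covariance of $\Xi_O$ with $(\bar X+s\Xi+e)_O$. Since $HG_s^{-1}H^{\rm T}\preceq{\rm cov}(\Xi_O\mid U)$,

$$g''(s)\ge-\|G_s^{-1/2}G_s'G_s^{-1/2}\|_{\rm F}^2\ge-4\sigma^{-2}\,{\rm tr}\,{\rm cov}(\Xi_O\mid U).$$

Taylor's theorem gives $E\{g(0)-g(1)\}\le2\sigma^{-2}|O|c_XT^{-2\alpha}$.

As $E|O|\le\nu$ and $\alpha\le1/2$, (A9) is $O(T^{-2\alpha})$. The risk is therefore $O(TL^3/n+T^{-2\alpha})$, and the choice of $T$ completes the proof. ∎

## References

Akaike, H. (1975). Markovian representation of stochastic processes by canonical variables. *SIAM Journal on Control* **13**, 162–173.

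Ambikasaran, S., Foreman-Mackey, D., Greengard, L., Hogg, D. W. & O'Neil, M. (2016). Fast direct methods for Gaussian processes. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **38**, 252–265.

Bakshi, A., Liu, A., Moitra, A. & Yau, M. (2023). A new approach to learning linear dynamical systems. arXiv:2301.09519.

Cai, C., Li, G., Chi, Y., Poor, H. V. & Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics* **49**, 944–967.

Ghai, U., Lee, H., Singh, K., Zhang, C. & Zhang, Y. (2020). No-regret prediction in marginally stable systems. arXiv:2002.02064.

Jones, R. H. (1993). *Longitudinal Data with Serial Correlation: A State-Space Approach.* London: Chapman and Hall.

Koltchinskii, V., Lounici, K. & Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* **39**, 2302–2329.

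Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli* **20**, 1029–1058.

Ruwanpathirana, A. K., Tyagi, H. & Wang, S. G. W. (2026). Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.

Şentürk, D. & Müller, H.-G. (2008). Generalized varying coefficient models for longitudinal data. *Biometrika* **95**, 653–666.

Şentürk, D. & Müller, H.-G. (2010). Functional varying coefficient models for longitudinal data. *Journal of the American Statistical Association* **105**, 1256–1264.

Sharan, V., Kakade, S., Liang, P. & Valiant, G. (2018). Prediction with a short memory. arXiv:1612.02526.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

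Verhaegen, M. & Yu, X. (1995). A class of subspace model identification algorithms to identify periodically and arbitrarily time-varying systems. *Automatica* **31**, 201–216.

Yao, F., Müller, H.-G. & Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100**, 577–590.

Zhang, A. R., Cai, T. T. & Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics* **50**, 53–80.
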